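# Real-Time Generative Prediction for EHR Foundation Models: The PULSE Monitor and the Optimal Cost of Tracking Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of electronic health records (EHRs) estimate risk by simulating a patient's future. Repeating the simulation whenever the record changes multiplies the cost by the number of refreshes. We determine, up to universal constants, how much simulation continuous monitoring requires. For an outcome with prevalence at most $\pi$ and SCOPE variance at most $V$, the minimax time-averaged squared error with an average of $N$ simulated timelines per stay is of order

$$V\left(\frac1N+\sqrt{\frac{\Psi}{N}}\right),\qquad \Psi=\frac{\log(1+V/\pi^2)}{V/\pi^2},$$

however often the estimate is refreshed. One SCOPE prediction has error $V/N$. When $\Psi\le 1/N$, a regime that includes sufficiently rare outcomes with $V$ of order $\pi$, monitoring an entire stay therefore costs only a constant factor more than predicting once. The rate is attained by PULSE, a moving average that samples at a rate set by its own current value. The lower bound covers every algorithm with access to next-token distributions, even one that sees the whole stay in advance. If the budget must be met on each stay separately, the optimal error is of order $V/\sqrt N$. We also prove a Brier score guarantee that holds for every model and every observed stay, with no assumption that the model is correct.

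## 1 Introduction

A generative EHR model turns outcome prediction into simulation: one samples continuations of the observed timeline and averages a score over them. Solo et al. [1] showed that scores built from next-token probabilities, SCOPE and REACH, can greatly reduce the number of continuations needed for one prediction. Their motivation was acute care, where the prediction has to be kept current as new data arrive.

In that setting the cost is a product of two factors, the number of timelines per prediction and the number of predictions per stay. Variance reduction acts on the first. The second can be larger. For example, ARES [2] uses 100 timelines per estimate and displays risk curves that span roughly a thousand tokens. Any single token may change the risk sharply, so there is no smoothness in time to rely on.

We show that the dependence on the second factor can be removed, and we characterize the cost that remains. Our contributions are the following.

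- **Optimal cost of monitoring.** We prove matching upper and lower bounds in all three parameters: prevalence, SCOPE variance and budget (Theorem 6). The lower bounds apply to REACH, importance sampling, splitting and every other adaptive use of next-token distributions.
- **Validity under model error.** For every model and every stay, PULSE nearly matches the Brier score of the model's exact risk curve (Theorem 2). This includes rolling prediction windows and multi-token outcomes.
- **Shared generation.** A panel of rare outcomes can be monitored with one stream of timelines (Corollary 3).
- **Necessity of pooling.** For sufficiently rare outcomes, moving computation between patients reduces the required budget from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ at relative error $\varepsilon$. No method with a fixed budget for each stay achieves this.

### 1.1 Problem Statement

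A model $P$ generates timelines of at most $H$ tokens from a finite vocabulary. A timeline ends at the outcome token $O$, at a discharge token, or at length $H$. For an unfinished prefix $x$, let $h(x)$ be the probability that the next token is $O$, and let $p(x)$ be the probability that $O$ eventually occurs. Put

$$S(x)=\sum_{i=1}^{|x|}h(x_{1:i-1}).$$

For a complete timeline $X$, the value $S=S(X)$ is its SCOPE score. The unbiasedness of SCOPE [1, 3], applied to continuations of $x$, says that

$$\mathbb E_P[S\mid x]=S(x)+p(x).\tag{1}$$

A *stay* reveals a growing prefix $x_t$ until it ends at time $\tau$, with label $y\in\{0,1\}$. Write $p_t=p(x_t)$. A *monitor* reports $\hat p_t\in[0,1]$ at every time, and its reports do not affect the stay. Its Brier regret is

$$\operatorname{Reg}=\mathbb E\int_0^\tau\big[(\hat p_t-y)^2-(p_t-y)^2\big]\,dt .$$

From Section 4.3 onward, token $i$ arrives at time $i/H$, so $\tau\le1$. The stay *follows the model* if $X\sim P$. In that case the regret of a monitor that uses only the past equals its tracking error

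$$\operatorname{Err}=\mathbb E\int_0^\tau(\hat p_t-p_t)^2\,dt .$$

Cost is counted in *evaluations*. An evaluation returns the full next-token distribution at a prefix. A prefix can be evaluated only after its parent, results may be cached, and prefixes of the real stay are free. One simulated continuation, or *rollout*, costs at most $H$ evaluations.

A monitor has *pooled budget* $N$ if it makes at most $NH$ evaluations on average over stays and its own randomness. It has *per-stay budget* $N$ if this bound holds for every stay, on average over its own randomness. Logarithms are natural unless marked otherwise. Appendix A collects the notation.

## 2 Description of PULSE

### 2.1 Poisson Updates with Level-dependent Sampling Effort (PULSE)

PULSE has a base rate $N$, an offset $b>0$ and a step size $\eta\in(0,1)$. Its state is one number $q$, initially zero. A Poisson clock ticks at rate

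$$N\,(1+q/b).$$

At each tick, PULSE draws one rollout from the current prefix, computes its score $Z\ge0$, and replaces $q$ by

$$q^+=q+\eta(Z-q).$$

A patient whose rollouts look benign is sampled at about the base rate. One alarming rollout raises the rate. Further alarming rollouts keep it high, and benign ones let it fall.

*Steady PULSE* is the variant with constant rate $N$. It sets its initial state to the score of one rollout at time zero, and it allows $\eta=1$.

Continuous time is only a convenience. If $T$ equally weighted predictions are required, run the clock for $1/T$ time units on each prefix and report the average forecast. By convexity this does not increase the loss.

### 2.2 Choice of Score

With *direct scoring*, $Z$ is any unbiased estimate of $p_t$ with values in $[0,1]$, such as the Monte Carlo indicator or the REACH score. The report is $\hat p_t=q_t$.

With *SCOPE scoring*, $Z$ is the SCOPE score of the real prefix followed by the rollout. By (1), its mean is $S(x_t)+p_t$. The report is $q_t-S(x_t)$, clipped to $[0,1]$. Subtracting $S(x_t)$ accounts for the hazard that the patient has already passed through, and it requires no generation.

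### 2.3 Multiple Outcomes

Keep one state $q^{(j)}$ for each outcome, with a common offset $b$. Run one clock at rate $N(1+q^{\max}/b)$, where $q^{\max}$ is the largest state among the outcomes still being monitored. At each tick, generate an ordinary rollout through to discharge, and pass its Monte Carlo score to outcome $j$ with probability $(b+q^{(j)})/(b+q^{\max})$. Each state then evolves exactly as it would under its own copy of PULSE.

## 3 Related Work

SCOPE is a form of the total hazard estimator of Ross [3], and outcome-avoiding sampling for sequence models appears in Boyd et al. [4]. Re et al. [5] develop a general family of estimators that use next-token probabilities. These works and [1] reduce the variance at a given prefix. Here the prefix grows and one budget must serve the whole curve.

The same curve is studied for language models in forking-path analysis [6]. The closest work we know is that of Bigelow et al. [7], who segment the curve at change points, pool samples across neighboring positions, and evaluate the savings empirically. Sharing samples across positions is therefore an existing idea. We know of no earlier minimax characterization of its cost.

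The moving average is online gradient descent [8], and the relative entropy potential in our proofs is standard in online learning [9]. Tracking has been studied under a variation budget [10], and with a sampling budget for a drifting Gaussian state [11]. It is also classical that the expected squared movement of a martingale equals its terminal variance; see [12] for the case of beliefs. Given these ideas, the $N^{-1/2}$ rate of steady PULSE takes only a short argument. The main new results are the faster rate from level-dependent sampling, its validity for arbitrary stays, and the matching lower bounds. The lower bounds use Assouad's method [13] and Harris's inequality [14].

## 4 Proofs

### 4.1 Drift of the PULSE State

Fix a stay. The state is then a Markov jump process with bounded values and bounded rates. Its generator at time $t$ is

$$\mathcal A\varphi(q)=N(1+q/b)\,\mathbb E_Z\big[\varphi(q^+)-\varphi(q)\big],$$

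and Dynkin's formula gives $\mathbb E\varphi(q_{t_2})-\mathbb E\varphi(q_{t_1})=\int_{t_1}^{t_2}\mathbb E\,\mathcal A\varphi(q_t)\,dt$.

Let $M=M_t$ and $v=v_t$ be the mean and variance of the score at time $t$. For a target $w\ge0$, define

$$D_w(q)=(w+b)\log\frac{w+b}{q+b}-w+q\ \ge 0,\qquad g=\frac{\eta(Z-q)}{q^++b}.$$

Since $q^++b\ge(1-\eta)(q+b)$, we have $-\eta/(1-\eta)\le g\le1$.

**Lemma 1.** *For every $w\ge0$,*

$$(q-w)^2-(M-w)^2+(q-M)^2\le-\frac{2b}{N\eta}\,\mathcal AD_w+2(w+b)\,\mathbb E_Z[(Z-q)g].\tag{2}$$

*Moreover,*

$$\mathbb E_Z\,g=-\frac bN\,\mathcal A\Big[\frac1{q+b}\Big],\qquad\qquad \mathbb E\int_0^\tau q_t\,dt\le\int_0^\tau M_t\,dt.\tag{3}$$

*Proof.* Put $\xi=\eta(Z-q)/(q+b)$, so that $g=\xi/(1+\xi)=\xi-\xi g$. The inequality $\log(1+\xi)\ge g$ gives

$$D_w(q^+)-D_w(q)=(q+b)\xi-(w+b)\log(1+\xi)\le(q-w)\xi+(w+b)\xi g.$$

Multiply by the rate $N(q+b)/b$ and average over $Z$:

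$$\mathcal AD_w\le\frac{N\eta}{b}\Big((q-w)(M-q)+(w+b)\mathbb E_Z[(Z-q)g]\Big).$$

The left side of (2) equals $2(q-w)(q-M)$, so (2) follows.

The identity in (3) follows from $\frac1{q^++b}-\frac1{q+b}=-\frac g{q+b}$. For the inequality, $\log(1+\xi)\le\xi$ gives $\mathcal A\log(q+b)\le(N\eta/b)(M-q)$. Integrate this and use $\log(q_\tau+b)\ge\log b=\log(q_0+b)$. ∎

### 4.2 A Guarantee for Arbitrary Models and Stays

In this subsection the event being predicted may change with time, as in "the outcome occurs in the next 24 hours." Let $p_t$ be its probability under the model and let $y_t$ be its real label. Regret is defined with $y_t$ in place of $y$. Suppose that $y_t$ is piecewise constant, and let $k$ be the number of maximal intervals on which it equals one. For a fixed outcome, $k=y$.

**Theorem 2.** *Let $N\ge1$ and $0<b\le1$, and put $\beta=b\log(1+1/b)$ and $\eta=\frac12\sqrt{\beta/N}$. For every model and every stay, PULSE with direct scoring satisfies*

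$$\operatorname{Reg}\le k\left(\frac2N+4\sqrt{\frac\beta N}\right)+\sqrt{\frac\beta N}\int_0^\tau(4y_t+v_t)\,dt .$$

*Its expected number of rollouts is at most $N\big(\tau+b^{-1}\int_0^\tau p_t\,dt\big)$.*

*Proof.* Here $M_t=p_t$, so the cost bound follows from (3). For the regret, apply (2) with $w=y\in\{0,1\}$, and split its last term in two. Note that $\eta\le1/2$.

Since $b\le q^++b$,

$$2b\,\mathbb E_Z[(Z-q)g]\le2\eta\,\mathbb E_Z(Z-q)^2\le2\eta v+(q-p_t)^2.$$

Since $|Z-q|\le1$ and $g\ge-2\eta$, we have $(Z-q)g\le|g|\le g+4\eta$. Hence

$$2y\,\mathbb E_Z[(Z-q)g]\le2y\,\mathbb E_Zg+8\eta y.$$

Define the nonnegative potential

$$\Phi_y(q)=\frac{2b}{N\eta}D_y(q)+\frac{2by}{N(q+b)}.$$

The last two bounds, with (2) and (3), give

$$(q-y)^2-(p_t-y)^2\le-\mathcal A\Phi_y(q)+8\eta y+2\eta v.$$

Integrate separately over each maximal interval on which the label is constant. The term $-\mathcal A\Phi_y$ contributes at most the expected potential at the start of the interval.

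An initial interval with label zero contributes nothing, because $\Phi_0(0)=0$. On $[0,1]$, the function $\Phi_1$ is decreasing and $\Phi_0$ is increasing. So each interval with label one, together with the interval that follows it, contributes at most

$$\Phi_1(0)+\Phi_0(1)=\frac{2\beta}{N\eta}+\frac2N.$$

Substituting the value of $\eta$ completes the proof. ∎

**Corollary 3.** *Draw stays of length at most one from any population, and consider any panel of fixed outcomes. Suppose that the prevalence of outcome $j$ and the population mean of $\int p_t^{(j)}dt$ are both at most $\pi_j$. Suppose also that $b=\sum_j\pi_j\le1$. With the parameters of Theorem 2, the scheme of Section 2.3 uses at most $2N$ rollouts per stay on average, and every outcome satisfies*

$$\operatorname{Reg}_j\le\pi_j\left(\frac2N+9\sqrt{\frac{b\log(1+1/b)}{N}}\right).$$

*Proof.* Average Theorem 2 over the population, using $v_t\le p_t$. For the cost, bound $q^{\max}$ by the sum of the states still being monitored, and apply (3) to each of them. ∎

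### 4.3 Characterization of the Error with SCOPE Scoring

Let $\mathcal M(\pi,V)$ be the class of models, of any horizon, with $\mathbb E_PS\le\pi$ and $\operatorname{Var}_PS\le V$. Put

$$\rho=V/\pi^2,\qquad\Psi=\frac{\log(1+\rho)}{\rho}\le1.$$

Suppose that the stay follows the model, and condition on the stay and the monitor up to time $t<\tau$. The final score $S$ of the real timeline then has the same law as a rollout score $Z$. The variance of $S$ therefore controls both the noise in a rollout and the total movement of the quantity being tracked.

**Proposition 4.** *Run steady PULSE with SCOPE scoring, $N\ge1$ and $\eta=N^{-1/2}$. Suppose that, given any real prefix $x$, the next real token is $O$ with probability $h(x)$. The other tokens may have any law. Then*

$$\operatorname{Reg}\le N^{-1/2}\,\mathbb E\Big[(q_0-S)^2+\int_0^\tau v_t\,dt\Big].$$

*In particular, if the stay follows a model in $\mathcal M(\pi,V)$, then $\operatorname{Err}\le3V/\sqrt N$.*

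*Proof.* Clipping cannot increase the Brier score, so consider the report $q_t-S(x_t)$. The regret integrand is affine in $y$. By the hazard assumption, $y$ and $S-S(x_t)$ have the same conditional mean at time $t<\tau$. We may therefore replace the integrand by $(q_t-S)^2-(M_t-S)^2$.

For a fixed stay and constant rate $N$, expanding the square gives

$$\mathcal A(q-S)^2=-N\eta\big[(q-S)^2-(M-S)^2+(1-\eta)(q-M)^2-\eta v\big].$$

The integrand is thus at most $-\mathcal A(q-S)^2/(N\eta)+\eta v$, and integration proves the first claim. If the stay follows the model, then $\mathbb E(q_0-S)^2\le2V$ and $\mathbb E\int_0^\tau v_t\,dt\le V$. ∎

**Proposition 5.** *Suppose that the stay follows a model in $\mathcal M(\pi,V)$ with $\rho\ge1$. Run PULSE with SCOPE scoring, $N\ge1$, $b=\pi$ and $\eta=\frac15\sqrt{\Psi/N}$. It uses at most $2N$ rollouts on average, and*

$$\operatorname{Err}\le V\left(\frac{20}N+30\sqrt{\frac\Psi N}\right).$$

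*Proof.* The cost bound follows from (3) and $\mathbb E[M_t\mathbf 1_{t<\tau}]\le\pi$.

Write $\theta=q+b$, $m=M+b$ and $s=\mathbb E_Z(Z+b)^2$. We claim that

$$2m\,\mathbb E_Z[(Z-q)g]\le(q-M)^2+4s\,\mathbb E_Zg+10\eta s.\tag{4}$$

Let $g_+=\max(g,0)$. Since $\eta\le1/5$, we have $g\ge-5\eta/4$, and so $g_+\le g+5\eta/4$. It suffices to bound the left side of (4) by $(q-M)^2+4s\,\mathbb E_Zg_++5\eta s$.

If $m\le2\theta$, then $q^++b\ge2m/5$. The left side is then at most

$$5\eta\,\mathbb E_Z(Z-q)^2\le5\eta s+(q-M)^2.$$

If $m>2\theta$, use $(Z-q)g\le(Z+b)g_++5\eta\theta/4$. By Cauchy–Schwarz and $g_+\le1$, the left side is at most

$$2m\sqrt{s\,\mathbb E_Zg_+}+\tfrac54\eta m^2\le\frac{m^2}4+4s\,\mathbb E_Zg_++\tfrac54\eta s.$$

In this case $m^2/4\le(m-\theta)^2=(q-M)^2$. This proves (4).

Now apply (2) with $w=S$, and average over $S$ given the history at time $t<\tau$. The left side becomes $2(q-M)^2$. The conditional means of $S+b$ and $(S+b)^2$ are $m$ and $s$. Define

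$$\Phi(q)=\frac{2b}{N\eta}D_S(q)+\frac{4b(S+b)^2}{N(q+b)}.$$

Then (3) and (4) give

$$(q_t-M_t)^2\le\mathbb E\big[-\mathcal A\Phi(q_t)+10\eta(S+b)^2\ \big|\ \text{history at }t\big].$$

Multiply by $\mathbf 1_{t<\tau}$, take expectations and integrate over $t$. Apply Dynkin's formula with the stay held fixed. Since $\Phi\ge0$ and $|\hat p_t-p_t|\le|q_t-M_t|$,

$$\operatorname{Err}\le\frac{2\pi}{N\eta}\,\mathbb ED_S(0)+\Big(\frac4N+10\eta\Big)\mathbb E(S+\pi)^2.$$

We have $\mathbb E(S+\pi)^2\le V+4\pi^2\le5V$ and $D_S(0)\le S\log(1+S/\pi)$. Apply Jensen's inequality under the measure $S\,dP/\pi$, placing any missing mass at zero:

$$\mathbb ED_S(0)\le\pi\log\big(1+\mathbb ES^2/\pi^2\big)\le\pi\log(2+\rho)\le2\pi\log(1+\rho).$$

Hence $\operatorname{Err}\le V\big(4\Psi/(N\eta)+20/N+50\eta\big)$, which is the stated bound. ∎

### 4.4 Optimality of PULSE

Let $\mathcal E_{\rm pool}(\pi,V,N)$ be the infimum, over monitors with pooled budget $N$ on $\mathcal M(\pi,V)$, of the worst tracking error on that class. Stays follow the model, and the monitor may know $\pi$, $V$, $N$ and $H$. Define $\mathcal E_{\rm stay}$ in the same way for per-stay budgets. A monitor *with hindsight* sees the complete real timeline before it makes any evaluation or report.

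**Theorem 6.** *For all $0<V\le\pi\le1/2$ and $N\ge2$,*

$$\mathcal E_{\rm pool}\asymp V\left(\frac1N+\sqrt{\frac\Psi N}\right),\qquad\qquad\mathcal E_{\rm stay}\asymp\frac V{\sqrt N},$$

*where $\asymp$ denotes equality up to universal constant factors. PULSE and steady PULSE attain the upper bounds. The lower bounds hold even with hindsight.*

*Proof.* Steady PULSE with rate $N-1$ has per-stay budget $N$. By Proposition 4 its error is at most $3\sqrt2\,V/\sqrt N$. This also gives the pooled upper bound when $\rho<1$, because then $\Psi\ge\log2$. When $\rho\ge1$, use Proposition 5 with base rate $N/2$.

Appendix B reduces the lower bounds to a query problem on a random tree. Appendix C proves the bound $V/N$, using models whose risk rises briefly and unpredictably. Appendix D proves the two square-root bounds, using models whose risk fluctuates at successively higher levels. ∎

## 5 Results

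The table gives the number of simulated timelines needed for worst-case error $\varepsilon V$, for $\varepsilon$ below a universal constant. The last two rows follow from Theorem 6.

| Task | Timelines |
|---|---|
| One SCOPE prediction | $1/\varepsilon$ |
| Fresh SCOPE predictions at $T$ times | $T/\varepsilon$ |
| Entire stay, per-stay budget | $\Theta(1/\varepsilon^2)$ |
| Entire stay, pooled budget | $\Theta(1/\varepsilon+\Psi/\varepsilon^2)$ |

**Rare outcomes.** When $V=\pi$, we have $\Psi=\pi\log(1+1/\pi)$. Monitoring then has the same order of cost as one prediction exactly when $\pi\log(1/\pi)=O(\varepsilon)$.

For a numerical example, take $\pi=10^{-4}$ and $N=1200$ in Corollary 3. An average of 2,400 timelines per stay guarantees regret below $\pi/100$. This is the guarantee given by 100 fresh Monte Carlo timelines at every refresh, and it costs as much as 24 such refreshes.

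**Spontaneous outcomes.** Solo et al. found that their estimators help most when the outcome stays uncertain given the rest of the timeline. For rare outcomes, this is the situation in which $V$ can be far below $\pi$. When $V\le\pi^2$, an absolute error $\delta$ requires $\Theta(V^2/\delta^2)$ timelines for monitoring, while $V/\delta$ suffice for one prediction. In this regime a variance reduction by a given factor saves the square of that factor.

**Language models.** The tracking bounds in Section 4.3 use only that $S$ is a bounded nonnegative function of the sequence. They also apply to the curve of expected final rewards along a sampled text, where the sequence follows the model by construction. The lower bounds apply as well, with the reward taken to be the function $f$ of Appendix B.

## 6 Conclusion

The number of timelines needed to keep a generative risk estimate current is bounded independently of the length of the record and the frequency of refreshes. Up to constants, its worst-case value is determined by the prevalence, the SCOPE variance and the target error. A moving average with a level-dependent sampling rate attains it. Neither a different sampling scheme nor knowledge of the future record improves the worst-case order.

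### 6.1 Limitations

The results are theoretical, and the constants have not been optimized. The guarantees concern time-averaged squared error, so they do not promise an immediate response to every jump in risk or an optimal AUROC. We count evaluations and ignore the time needed to complete a rollout.

With direct scoring, the rate for a high-risk patient can approach $N(1+1/b)$. Theorem 6 shows that some concentration of effort is necessary, and a larger $b$ lowers the peak at a cost in accuracy.

The lower bounds are worst-case statements about access through next-token distributions. They do not rule out savings from the internal structure of a particular model.

### 6.2 Future Work

The corresponding rates for logarithmic loss and AUROC remain open, as do the sharp constants in Theorem 6. It would also be useful to measure, on real stays, how far below these worst-case bounds the error lies.

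## References

[1] L. Solo, M. B. A. McDermott, W. F. Parker, B. Ramadan, M. C. Burkhart and B. K. Beaulieu-Jones. Efficient generative prediction for EHR foundation models: the SCOPE and REACH estimators. arXiv:2602.03730, 2026.

[2] P. Renc et al. Foundation model of electronic medical records for adaptive risk estimation. arXiv:2502.06124, 2025.

[3] S. M. Ross. Variance reduction in simulation via random hazards. *Probability in the Engineering and Informational Sciences*, 1990.

[4] A. Boyd, S. Showalter, S. Mandt and P. Smyth. Predictive querying for autoregressive neural sequence models. *NeurIPS*, 2022.

[5] F. I. Re, S. Ghosh, T. Vieira and R. Cotterell. Estimating great expectations under autoregressive language models with potentials. arXiv:2610.11399, 2026.

[6] E. Bigelow, A. Holtzman, H. Tanaka and T. Ullman. Forking paths in neural text generation. arXiv:2412.07961, 2024.

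[7] E. Bigelow et al. Forking fast: efficiently estimating uncertainty dynamics in text generation. arXiv:2608.19611, 2026.

[8] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[9] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[10] O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[11] N. Immorlica, I. Kash and B. Lucier. Buying data over time: approximately optimal strategies for dynamic data-driven decisions. arXiv:2101.07304, 2021.

[12] N. Augenblick and M. Rabin. Belief movement, uncertainty reduction, and rational updating. *Quarterly Journal of Economics*, 2021.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

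## A Nomenclature

| Symbol | Meaning |
|---|---|
| $x_t,\ \tau,\ y$ | Observed prefix, end of the stay, real label |
| $p_t,\ \hat p_t$ | Exact model risk and reported risk |
| $S,\ S(x_t)$ | SCOPE score of the complete timeline and of the observed prefix |
| $Z,\ M_t,\ v_t$ | Rollout score, its mean and its variance |
| $q,\ N,\ b,\ \eta$ | State, base rate, offset and step size of PULSE |
| $\pi,\ V$ | Bounds on prevalence and SCOPE variance |
| $\rho,\ \Psi$ | $V/\pi^2$ and $\log(1+\rho)/\rho$ |

## B Reduction to Queries on a Random Tree

Divide the time interval $[0,1/2]$ into slots $I_1,\dots,I_d$ of rational lengths, and let $B$ be a power of two. In the models we construct, each slot begins with a *label* of $\log_2B$ fair binary tokens and is then padded with a fixed filler token. Take $H$ large and divisible enough that each slot contains a whole number of tokens and each label is complete within the first half of its slot.

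The second half of the timeline is filler, except for the last token. That token is $O$ with probability $f(z)$ and discharge otherwise, where $z$ is the sequence of labels. At prefixes of probability zero, the model emits discharge. Thus $S=f(z)$.

Label sequences form a $B$-ary tree of depth $d$. Attach independent random variables to its non-root nodes, with laws that depend only on depth. Let $f(z)\in[0,1]$ be a fixed function of the variables on the path to the leaf $z$. This defines a random model.

For a node $u$, let $\mu(u)$ be the conditional mean of $f$ at a leaf below $u$, given the variables on the path to $u$, including those at $u$. The real stay selects a uniformly random leaf. Denote its path by $u_1,\dots,u_d$.

**Lemma 7.** *Suppose that $\mathbb Ef<\pi$ and $\mathbb Ef^2<V$. Suppose that a monitor with hindsight and pooled budget $N$ has error at most $e$ throughout $\mathcal M(\pi,V)$. For every $\delta>0$ there is a value of $B$ and a procedure with the following properties. It is given the real leaf and its value of $f$. It adaptively queries $f$ at $n$ other leaves, and it outputs estimates $\hat\mu_i$ such that*

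$$\sum_{i<d}\frac{|I_i|}2\,\mathbb E\big(\hat\mu_i-\mu(u_i)\big)^2\le e+\delta,\qquad\mathbb En\le3N.\tag{5}$$

*If the monitor has per-stay budget $N$, then also $\mathbb E[n\mathbf 1_G]\le2N\,\mathbb P(G)+\delta$ for every event $G$ determined by the node variables and the real leaf.*

*Proof.* Only evaluations at prefixes of length $H-1$ reveal anything about $f$. To reach one at a leaf other than the real leaf, the monitor must evaluate $H/2$ prefixes that belong to that leaf alone. On every model in the class it therefore queries at most $2N$ other leaves in expectation. With a per-stay budget, this holds for every stay. The last real token can be simulated from the value of $f$ at the real leaf.

During the second half of $I_i$, the risk $p_t$ is the average of $f$ over the leaves below $u_i$. Given the variables on the path to $u_i$, the $B$ child subtrees are independent. Hence $\mathbb E(p_t-\mu(u_i))^2\le1/B$. The same argument at the root, applied to $f$ and $f^2$, shows that the random model lies in $\mathcal M(\pi,V)$ with probability tending to one as $B\to\infty$.

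Run the monitor, but stop it and report zero if it attempts more than $Q$ leaf queries. On a model in the class, this happens with probability at most $2N/Q$. On any other model, the cost is at most $Q$ and the error is at most one. Let $\hat\mu_i$ be the average report over the second half of $I_i$. The claims follow from Jensen's inequality, on taking first $Q$ and then $B$ large. ∎

Define *branch $i$* to be the set of leaves below $u_i$ but not below $u_{i+1}$, and let $n_i$ count the queries in it. The branches are disjoint, so $\sum_in_i\le n$. In the next two appendices we bound the sum in (5) from below, uniformly in $B$, and let $\delta\to0$. Any conditioning includes the real leaf and the procedure's private randomness.

## C Lower Bound from Brief Rises in Risk

Let $K=\lceil16N\rceil$ and $\alpha=V/2\le1/4$, and use $d=K+1$ slots of equal length. Each node is *marked* with probability $\alpha/K$. Independently, it is *confirming* with probability $1/2$. Set $f(z)=1$ if the path to $z$ contains a marked node followed immediately by a confirming node, and set $f(z)=0$ otherwise. Then $\mathbb Ef=\mathbb Ef^2\le V/4$, so Lemma 7 applies.

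For $i\le K$, let $G_i$ be the event that $u_{i+1}$ is not confirming and that no pair $(u_j,u_{j+1})$ with $j<i$ is marked and confirming. Then $\mathbb P(G_i)\ge\frac12(1-\alpha/2)\ge3/8$. On $G_i$, we have $\mu(u_i)\ge1/2$ if $u_i$ is marked, and $\mu(u_i)\le1/8$ if it is not.

Condition on all node variables except the mark of $u_i$. On $G_i$, this mark affects $f$ only in branch $i$. The runs of the procedure under the two values of the mark therefore agree until the first query in that branch. In particular, the event $\{n_i=0\}$ does not depend on the mark, and on that event neither does $\hat\mu_i$. It follows that

$$\mathbb E\big(\hat\mu_i-\mu(u_i)\big)^2\ge\frac1{16}\cdot\frac\alpha K\Big(1-\frac\alpha K\Big)\mathbb P(G_i,\,n_i=0)\ge\frac{\alpha}{32K}\,\mathbb P(G_i,\,n_i=0).$$

Also $\sum_i\mathbb P(G_i,\,n_i=0)\ge3K/8-3N\ge3K/16$. Each weight in (5) equals $1/(4(K+1))$, so

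$$\mathcal E_{\rm pool}\ge\frac{3\alpha}{2048(K+1)}\ge c\,\frac VN\tag{6}$$

for a universal constant $c>0$.

## D Lower Bound from Fluctuations at Many Risk Levels

### D.1 Construction

Put $L=\max\{1,\lfloor\log_2\rho\rfloor\}$ and $\lambda=\frac12\sqrt{2^LV}$. Since $2^L\le\max(2,\rho)$ and $V\le\pi\le1/2$, we have $\lambda\le1/2$.

The tree has $L$ consecutive stages. Stage $\ell$ has duration $t_\ell$, divided into $J_\ell+1$ equal slots. Nodes in its first $J_\ell$ levels carry independent fair signs. Nodes in its last level are *gates*, and each carries an independent uniform variable $U\in[0,1]$.

Let $\zeta$ be the sum of the stage's signs on the path to a gate, divided by $\sqrt{J_\ell}$. The gate is *open* if

$$U\le\gamma,\qquad\gamma=\tfrac12+\tfrac14\operatorname{clip}(\zeta),$$

where $\operatorname{clip}$ truncates to $[-1,1]$. Set $f(z)=\lambda$ if all $L$ gates on the path to $z$ are open, and set $f(z)=0$ otherwise.

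The gates on one path are open independently, each with probability $1/2$. Since $2^L>\rho/2$,

$$\mathbb Ef=\tfrac12\sqrt{2^{-L}V}<\pi,\qquad\mathbb Ef^2=V/4.$$

So Lemma 7 applies.

### D.2 Error in One Stage

Let $G_\ell$ be the event that the real gates of stages $1,\dots,\ell-1$ are open, so $\mathbb P(G_\ell)=2^{1-\ell}$. Let $N_\ell=\mathbb E[\mathbf 1_{G_\ell}\sum_in_i]$, where $i$ ranges over the sign levels of stage $\ell$. Then $\sum_\ell N_\ell\le3N$.

**Lemma 8.** *If $J_\ell\ge2$ and $J_\ell^2\ge11\cdot2^{2\ell-L}N_\ell$, then stage $\ell$ contributes at least*

$$\frac{t_\ell\,V\,2^{\ell-L}}{3072\,J_\ell}$$

*to the sum in (5).*

*Proof.* Write $J=J_\ell$ and $\lambda_\ell=\lambda2^{\ell-L}$. Let $\sigma_1,\dots,\sigma_J$ be the real signs of the stage. Fix $j<J$, and let $u_i$ be the node that carries $\sigma_j$.

*Step 1: the effect of one sign.* For the real gate of this stage, write $\mathbb E[\gamma\mid\sigma_1,\dots,\sigma_j]=c_j+\sigma_j\Delta_j$, where $c_j$ and $\Delta_j$ depend only on $\sigma_1,\dots,\sigma_{j-1}$. Then

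$$\mu(u_i)=\lambda_\ell\mathbf 1_{G_\ell}(c_j+\sigma_j\Delta_j),\qquad0\le\Delta_j\le\frac1{4\sqrt J}.$$

By symmetry among the signs, $\mathbb E\Delta_j=\mathbb E[\gamma\sigma_j]=\mathbb E[\zeta\operatorname{clip}(\zeta)]/(4\sqrt J)$. We have $\zeta\operatorname{clip}(\zeta)\ge\zeta^2-\frac4{27}\zeta^4$, with $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$. Hence $\mathbb E\Delta_j\ge1/(8\sqrt J)$, and

$$\mathbb E\Delta_j^2\ge\frac1{64J},\qquad\Delta_j^2\le\frac1{16J}.\tag{7}$$

*Step 2: confining the information to one branch.* Let $C=G_\ell\cap\{\sigma_j+\sigma_{j+1}=0\}$. This event has probability $2^{-\ell}$ and is independent of $\Delta_j$.

Call a gate of stage $\ell$ a *side gate* if it lies below $u_i$ but not below $u_{i+1}$. Let $\mathcal H$ reveal $\sigma_j+\sigma_{j+1}$, together with every node variable other than $\sigma_j$, $\sigma_{j+1}$ and those at or below side gates. Then $\mathcal H$ determines $C$, $c_j$, $\Delta_j$ and all values of $f$ outside branch $i$. Through Step 3, condition on $\mathcal H$ and assume that $C$ holds. The sign $\sigma_j$ is still fair.

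For a leaf $z$ below a side gate $a$, we have $f(z)=\lambda\Gamma_aF_z$. Here $\Gamma_a$ indicates that $a$ is open, and $F_z$ indicates that all later gates on the path to $z$ are open. These variables have three properties.

- Given $\sigma_j$, the $\Gamma_a$ are independent. Their success probabilities lie in $[1/4,3/4]$ and change by at most $1/(2\sqrt J)$ when $\sigma_j$ is flipped.
- The family of all $F_z$ is independent of $\sigma_j$ and the $\Gamma_a$.
- The families of $F_z$ below distinct side gates are independent.

*Step 3: information per query.* Give the procedure more informative answers. A query at $z$ in branch $i$ returns $F_z$. The first time a query below $a$ returns $F_z=1$, reveal $\Gamma_a$ as well. These answers determine every queried value of $f$. Let $\mathcal T$ be the resulting transcript.

Harris's inequality [14] states that an increasing event and a decreasing event of independent real variables have nonpositive covariance. Each event $\{F_z=1\}$ is increasing in the signs and in the variables $-U$. Until $\Gamma_a$ is revealed, the transcript says only that certain $F_{z'}$ below $a$ are zero, apart from information on independent variables. That is a decreasing event.

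Each query therefore reveals a new $\Gamma_a$ with conditional probability at most $\mathbb P(F_z=1)=2^{\ell-L}$. The expected number of gates revealed is at most $2^{\ell-L}\mathbb E[n_i\mid\mathcal H]$.

Given the earlier transcript, an answer $F_z$ is independent of $\sigma_j$. For a newly revealed $\Gamma_a$, bound relative entropy by the $\chi^2$ divergence. Its conditional mutual information with $\sigma_j$ is then at most the posterior variance of its success probability divided by $3/16$. That variance is at most $1/(16J)$, so the information is at most $1/(3J)$.

By the chain rule and Pinsker's inequality,

$$\mathbb E\Big[\big(\mathbb E[\sigma_j\mid\mathcal T,\mathcal H]\big)^2\ \Big|\ \mathcal H\Big]\le2\,I(\sigma_j;\mathcal T)\le\frac{2\cdot2^{\ell-L}}{3J}\,\mathbb E[n_i\mid\mathcal H],\tag{8}$$

where the mutual information is computed under the law conditioned on $\mathcal H$.

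*Step 4: summing the errors.* On $C$, the posterior variance of $\mu(u_i)$ is $\lambda_\ell^2\Delta_j^2\big(1-(\mathbb E[\sigma_j\mid\mathcal T,\mathcal H])^2\big)$. By (7) and (8),

$$\mathbb E\big(\hat\mu_i-\mu(u_i)\big)^2\ge\frac{\lambda_\ell^22^{-\ell}}{64J}\left(1-\frac{8\cdot2^{2\ell-L}}{3J}\,\mathbb E[n_i\mathbf 1_{G_\ell}]\right).$$

Sum over $j=1,\dots,J-1$. Under the hypotheses, the parenthesized terms total at least $J-1-J/4\ge J/4$. The errors therefore total at least $\lambda_\ell^22^{-\ell}/256=V2^{\ell-L}/1024$. Each has weight $t_\ell/(2(J+1))\ge t_\ell/(3J)$ in (5), which proves the lemma. ∎

### D.3 Pooled Budgets

We first note that $L2^{-L}\ge\Psi/2$. For $\rho<2$, this holds because $\Psi\le1$. For $\rho\ge2$, it follows from $2^L\le\rho$ and $\log(1+\rho)\le\log(1+2^{L+1})\le2L$.

If $N<2^L/L$, then $N\Psi<2$. In that case $\sqrt{\Psi/N}\le\sqrt2/N$, and (6) already gives the full lower bound.

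Otherwise, choose

$$t_\ell=\frac1{2L},\qquad J_\ell=\left\lceil12\cdot2^\ell\sqrt{\frac{N}{L2^L}}\right\rceil.$$

At most $L/4$ stages have $N_\ell>12N/L$. So at least $L/4$ stages satisfy both $\ell>L/2$ and $N_\ell\le12N/L$. For each of them,

$$2^\ell\sqrt{\frac N{L2^L}}\ge\frac{2^\ell}L\ge1.$$

Hence $12\le J_\ell\le13\cdot2^\ell\sqrt{N/(L2^L)}$. Also $J_\ell^2\ge12\cdot2^{2\ell-L}N_\ell$, so Lemma 8 applies. Adding the contributions of these stages gives

$$\mathcal E_{\rm pool}\ge\frac{V}{8\cdot13\cdot3072}\sqrt{\frac{L2^{-L}}N}\ge c'\,V\sqrt{\frac\Psi N}$$

for a universal constant $c'>0$. Together with (6), this proves the pooled lower bound.

### D.4 Per-Stay Budgets

Take $J_\ell=1$ for $\ell<L$ and $J_L=\lceil8\sqrt N\rceil$, with rational stage durations such that $t_L\ge1/4$. For small $\delta$, the last assertion of Lemma 7 gives

$$N_L\le2N\cdot2^{1-L}+\delta\le5N2^{-L}.$$

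Then $J_L^2\ge64N\ge11\cdot2^LN_L$, so Lemma 8 applies to the last stage. Since $J_L\le9\sqrt N$,

$$\mathcal E_{\rm stay}\ge\frac{V}{36\cdot3072\,\sqrt N}.$$

This completes the proof of Theorem 6. ∎
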